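# The Critical Depth of Batch Normalization: Sharpness of Random ReLU Networks on High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field theory predicts both that batch normalization flattens the loss landscape and that it makes gradients explode. We determine the depth at which the first effect gives way to the second. We consider fully connected ReLU networks at Gaussian initialization, with width $N$, depth $L=O(\log N)$ and scale parameter $\gamma$. Statistics are taken over a whole dataset of polynomial size and are differentiated exactly. The data must have dimension $O(N)$, nearly equal lengths after centering, and a polynomially small share of variance in each direction. We prove that the largest eigenvalue of the Fisher Information Matrix is $(1+o(1))\gamma^2N/(2\pi)$ plus a second term, which we determine up to a factor $N^{o(1)}$ from the principal variance and the clusters of the data. For $m$ Gaussian inputs in dimension $d$, the maximal learning rate of the linearized network is asymptotically independent of depth until $L\sim\log\min(m,Nd)/\log\frac{\pi}{\pi-1}$, and it decays exponentially afterwards.

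## 1 Introduction

Batch normalization (BatchNorm) allows deep networks to be trained with large learning rates (Ioffe & Szegedy, 2015). A common explanation is that it smooths the loss (Santurkar et al., 2018). Wei, Stokes & Schwab (2019) made this quantitative. Following Karakida et al. (2019a), they measured sharpness by the largest eigenvalue $\lambda_{\max}$ of the Fisher Information Matrix (FIM). Their mean-field estimate stays bounded as depth grows, and it predicts the maximal learning rate of four-layer networks well. However, the estimate is a heuristic lower bound that treats the normalization statistics as constants. They left a rigorous treatment open.

A second mean-field theory points the other way. Yang et al. (2019) found that squared gradients in wide batch-normalized ReLU networks grow exponentially with depth. For large batches, the factor per layer tends to
$$\chi:=\frac{\pi}{\pi-1}\approx1.467 .$$
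This raises the question of how deep a network can be before BatchNorm stops flattening its landscape.

Existing results do not settle it. Karakida et al. (2019b, Theorem 3.4) bound $\lambda_{\max}$ from below by the contribution of the output layer, but give no upper bound when hidden layers are normalized. Jacot et al. (2019) and Xiao et al. (2020) show that the tangent kernel of a chaotic network becomes diagonal at large depth, for a fixed dataset and infinite width. At finite width and without normalization, Fan & Wang (2020) treat fixed depth with sample size proportional to width. Hanin & Nica (2019) and Seleznova & Kutyniok (2022) allow growing depth but study individual kernel entries. Soleymani et al. (2026) obtain exponentially large Lipschitz constants under BatchNorm for specially chosen weights.

In this paper we prove matching upper and lower bounds on $\lambda_{\max}$ at initialization, with width, depth and sample size growing together. The network is fully connected, with ReLU activations and depth $O(\log N)$. The dataset is any high-dimensional set of nearly equal-length vectors in the sense of Assumption 3.1, and it may be polynomially larger than the width. Up to a factor $1+o(1)$ in the first term and $N^{o(1)}$ in the other two,
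$$\lambda_{\max}\approx\frac{\gamma^2N}{2\pi}+\chi^L\kappa+N\chi^L\max_{1\le j\le L}2^{j-L}V_j .$$
Here $\kappa$ is the share of variance in the first principal component, and $V_j$ is the largest fraction of the data within normalized distance $\chi^{-j/2}$ of one sample.

The first term is the known output-layer lower bound. The theorem shows that it is the whole answer until gradients have been amplified by a power of $N$. The second term is a finite-width effect, which limits the depth however many samples are used. The third shows how near-duplicate samples sharpen the landscape. The proof makes no gradient independence assumption.

## 2 Preliminaries

### 2.1 Fisher Information and the Learning Rate

Let $x_1,\dots,x_m\in\mathbb R^d$ be a dataset, with repetitions allowed, and write $\mathbb E_x$ for the average over it. For a scalar network $f_\theta$ with squared loss, the FIM is
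$$I_\theta=\mathbb E_x\big[\nabla_\theta f_\theta(x)\otimes\nabla_\theta f_\theta(x)\big].$$
It is the Hessian of the loss of the network linearized at $\theta$. It is also the Hessian of the true loss at $\theta$ when $f_\theta$ fits the labels. Gradient descent on the linearized network, with momentum $\mu\in[0,1)$ and learning rate $\eta>0$, converges from every starting point exactly when
$$\eta<\eta_*:=2(1+\mu)/\lambda_{\max}(I_\theta).$$
As in Wei et al. (2019), we call $\eta_*$ the maximal learning rate.

### 2.2 Notation

Let $\mathcal H$ be the space of functions on the dataset, with $\langle u,v\rangle=\mathbb E_xu(x)v(x)$. Let $\Pi v=v-\mathbb E_xv$. A kernel $K$ acts on $\mathcal H$ by $Kv(x)=\mathbb E_yK(x,y)v(y)$. We write $\circ$ for the entrywise product and $|K|$ for the entrywise absolute value. The symbol $\|\cdot\|$ denotes the Hilbert norm of a vector or the operator norm of a map, and $\|\cdot\|_F$ is the Hilbert–Schmidt norm.

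Limits are taken as $N\to\infty$. Constants $c,C>0$ depend only on the fixed parameters of the model and may change between occurrences. We write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le N^{o(1)}b$. The hidden factor is deterministic and uniform over layers, neurons and samples. An event holds *with high probability* (whp) if its failure probability decays faster than every power of $N$.

## 3 Theory

We first define the network and the order parameters, which here are kernels on the dataset. We then state their recursions, with finite-width errors, and the resulting eigenvalue bound. Proofs are in the Supplementary Material.

### 3.1 Fully Connected Layers

The network has $L$ hidden layers of widths $N_1=\dots=N_L=N$, and $N_0=d$. With $h^0(x)=x$ and $\phi(t)=\max(t,0)$,
$$z^l=W^lh^{l-1}+b^l,\qquad u^l_i=\frac{\Pi z^l_i}{\|\Pi z^l_i\|},\qquad h^l_i=\phi(\gamma^l_iu^l_i+\beta^l_i),$$
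and $f_\theta=W^{L+1}h^L+b^{L+1}\in\mathbb R$. All weights, biases, scales and shifts belong to $\theta$, and derivatives pass through the mean and variance.

At initialization the entries of $W^l$ are independent $\mathcal N(0,\sigma_w^2/N_{l-1})$, while $\gamma^l_i=\gamma$ and $\beta^l_i=0$. The numbers $\gamma,\sigma_w>0$ are fixed. The values of the biases do not affect $I_\theta$.

Define the centered and rescaled representations
$$p^l(x)=\frac{\Pi h^l(x)}{(\mathbb E_y\|\Pi h^l(y)\|^2)^{1/2}} .$$
The dataset enters through
$$\kappa=\big\|\mathbb E_x\,p^0(x)p^0(x)^\top\big\|,\qquad V_j=\max_x\ \mathbb P_y\big(\|p^0(x)-p^0(y)\|^2\le\chi^{-j}\big).$$

**Assumption 3.1.** The dataset is deterministic and may depend on $N$. For fixed $A,\varepsilon>0$:

1. $d\le AN$, $m\le N^A$ and $1\le L\le A\log N$;
2. $\kappa\le N^{-\varepsilon}$;
3. $\max_x\big|\|p^0(x)\|^2-1\big|\lesssim\kappa^{1/2}$.

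This assumption is in force throughout. It implies $1/N\lesssim\kappa$, because $\kappa\ge1/d$. It requires no separation between samples. Condition 3 excludes outliers, which centering followed by ReLU is known to amplify (Nachum et al., 2024).

### 3.2 Order Parameters and Their Recursions

The forward order parameter is $Q_l(x,y)=\langle p^l(x),p^l(y)\rangle$. Let $\vartheta_l(x,y)$ be the angle between these two vectors, and let $\rho_l=\cos\vartheta_l$. Let $n(x,y)$ be the largest $j\ge1$ with $\|p^0(x)-p^0(y)\|^2\le\chi^{-j}$. We set $n=0$ if there is no such $j$, and $n=\infty$ for identical inputs.

Write row $i$ of $W^{l+1}$ as $\sigma_wN_l^{-1/2}w_i$, so that $w_i$ is standard Gaussian. For this neuron, suppressing the layer index, put
$$g_i=\langle w_i,p^l\rangle\in\mathcal H,\qquad u_i=g_i/\|g_i\|,\qquad P_i=I-u_i\otimes u_i .$$
Let $D_i$ be multiplication by $D_i(x)=\mathbf 1\{g_i(x)>0\}$.

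Fix a smooth function $\psi$ with $\psi(t)=2\chi/t$ on $[1/2,2]$. Choose it bounded above and below by positive constants, with $\psi'$ and $\psi''$ bounded. Put $\alpha_i=\psi(\|g_i\|^2)^{1/2}$. The next proposition implies that whp $\alpha_i=\sqrt{2\chi}/\|g_i\|$ for every neuron.

**Proposition 3.2 (Forward pass).** The following hold whp for all layers, neurons and samples.

1. $\|Q_l\|\lesssim\kappa$, $\ |Q_l(x,x)-1|\lesssim\kappa^{1/2}$, and $\mathbb E_y\rho_l(x,y)^2\lesssim\kappa$.
2. $\max_x|g_i(x)|\lesssim1$. The quantities $\|g_i\|^2$, $\mathbb E_x\phi(g_i)$ and $\|\Pi\phi(g_i)\|^2$ are within $\tilde O(\kappa^{1/2})$ of $1$, $(2\pi)^{-1/2}$ and $1/(2\chi)$, respectively.
3. $\vartheta_l(x,y)\le C\chi^{l/2}\|p^0(x)-p^0(y)\|$, and $\sum_{l=n(x,y)}^L|\rho_l(x,y)|\le C$.

For the gradients, fix a hidden layer $k$. Let $\mathcal E_k$ be the space of perturbations $\dot\theta=(\dot W,\dot\gamma,\dot\beta)$ of its parameters. We omit the bias, since it does not affect $f_\theta$. Define $J^k:\mathcal E_k\to\mathcal H^N$ by
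$$(J^k\dot\theta)_i=\Pi D_i\Big[\frac{\alpha_i}{\sigma_w}\sqrt{\frac{N_{k-1}}N}\,P_i\langle\dot W_i,p^{k-1}\rangle+\frac1\gamma\sqrt{\frac{2\chi}N}\,(\dot\gamma_iu_i+\dot\beta_i)\Big].\tag{1}$$
For $l>k$ put $J^l=M_lJ^{l-1}$, where $M_l$ uses the neurons of layer $l$:
$$(M_lv)_i=N^{-1/2}\alpha_i\,\Pi D_iP_i\langle w_i,v\rangle,\qquad \langle w,v\rangle:=\sum_jw_jv_j .\tag{2}$$

The derivative of $g\mapsto g/\|g\|$ is $P/\|g\|$. Also $\mathbb E_x\|\Pi h^l\|^2=(1+O(N^{-c}))\gamma^2N/(2\chi)$ by Proposition 3.2. The chain rule therefore shows that whp $J^l$ is the exact Jacobian of $\gamma^{-1}\sqrt{2\chi/N}\,\Pi h^l$, up to a scalar factor $1+O(N^{-c})$.

Let $J^l_j:\mathcal E_k\to\mathcal H$ be the $j$th component of $J^l$, and let $J^l(x):\mathcal E_k\to\mathbb R^N$ be its value at $x$. The gradient order parameters are
$$\mathcal T_l(x,y)=J^l(x)J^l(y)^\top,\qquad T_l=\sum_jJ^l_jJ^{l*}_j,\qquad t_l=\|T_l\| .$$
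The kernel of $T_l$ is $T_l(x,y)=\operatorname{tr}\mathcal T_l(x,y)$. Errors will be measured by
$$e_l=\chi^{l-k}\kappa,\qquad b_l(x,y)=\chi^{l-k}\big(|\rho_{k-1}(x,y)|+\kappa^{1/2}\big).$$

**Proposition 3.3 (Gradient recursions).** The following hold whp for $1\le k\le l<L$.

(a) There is a positive semidefinite $S_l$ such that
$$\Big\|T_{l+1}-\frac\chi2(T_l+\Pi S_l\Pi)\Big\|\le N^{-c}(t_l+e_l),\qquad \|S_l\|\le C\big\||\rho_l|\circ|T_l|\big\|+\tilde O(e_l).$$

(b) For all $x,y$,
$$T_{l+1}(x,y)=\Big[\chi\Big(1-\frac{\vartheta_l(x,y)}\pi\Big)+O(N^{-c})\Big]T_l(x,y)+\tilde O\big(b_l(x,y)\big)+\Xi_l(x,y).$$
Here $|\Xi_l(x,y)|\le\xi_l(x)+\xi_l(y)$ for a nonnegative function $\xi_l$ with $\|\xi_l\|\lesssim t_l+e_l$ and $\max_x\xi_l(x)\lesssim N\chi^{l-k}\kappa^{1/2}$.

By part (b), the gradient overlap of two samples grows by a factor $\chi$ per layer while the samples are close. After they separate, the factor is $\chi/2<1$. The loss of a factor two per layer is the shattering described by Balduzzi et al. (2017).

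Both parts are needed. Summing the entrywise errors in (b) would give $\chi^L\kappa^{1/2}$ in place of $\chi^L\kappa$. Part (a) multiplies these errors by the correlation $\rho_l$, which supplies the missing factor $\kappa^{1/2}$.

### 3.3 Eigenvalue Bound

Define
$$\Lambda_L=\chi^L\Big(\kappa+N\max_{1\le j\le L}2^{j-L}V_j\Big).$$

**Theorem 3.4.** For the network of Section 3.1 at initialization, under Assumption 3.1, with probability tending to one,
$$(1-o(1))\frac{\gamma^2N}{2\pi}+N^{-o(1)}\Lambda_L\ \le\ \lambda_{\max}(I_\theta)\ \le\ (1+o(1))\frac{\gamma^2N}{2\pi}+N^{o(1)}\Lambda_L .$$
Moreover, the second largest eigenvalue of $I_\theta$ is at most $N^{o(1)}(N\kappa+\Lambda_L)$.

## 4 Analysis and Examples

We first apply the theorem to independent Gaussian inputs, the usual data model in mean-field studies of the FIM.

**Corollary 4.1.** Let the inputs be independent $\mathcal N(0,I_d)$ vectors, with $N^\varepsilon\le d\le AN$, $N^\varepsilon\le m\le N^A$ and $1\le L\le A\log N$. Put
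$$L_*=\frac{\log\min(m,Nd)}{\log\chi},$$
and fix $\delta>0$. With probability tending to one,
$$\eta_*=\begin{cases}(1+o(1))\dfrac{4\pi(1+\mu)}{\gamma^2N}&\text{if }L\le(1-\delta)L_*,\\[2mm] N^{-1+o(1)}\,\chi^{-(L-L_*)}&\text{if }L\ge L_* .\end{cases}$$

*Proof.* The standard norm bound for Gaussian matrices gives $\kappa\le C(1/d+1/m)$ whp, and counting rank gives $\kappa\ge1/\min(d,m)$. By chi-squared concentration, all normalized squared lengths are $1+\tilde O(d^{-1/2})$, and all squared distances between distinct samples are $2+o(1)$. So Assumption 3.1 holds with $\varepsilon/2$ in place of $\varepsilon$, and $V_j=1/m$. Hence $\Lambda_L\asymp N\chi^{L-L_*}$. Apply Theorem 3.4 conditionally on the data. ∎

Increasing $m$ thus postpones the transition, but only until $m$ reaches $Nd$.

**Comparison with the mean-field estimate.** For centered inputs, the recursions of Wei et al. (2019) give
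$$\frac{\gamma^2N}{2\pi}\sum_{i=0}^{L-1}\Big(\frac{\gamma^2\sigma_w^2}{4\sigma_b^2+2\gamma^2\sigma_w^2}\Big)^i,$$
where $\sigma_b^2$ is the bias variance. When the statistics are differentiated, only the term $i=0$ remains below the critical depth. The sum is less than two, so their learning rate is then correct to within a factor of two. Above the critical depth it is too large by a factor $N^{o(1)}\chi^{L-L_*}$.

**Duplicates.** If a fraction $V$ of the samples coincide, then $\Lambda_L\ge NV\chi^L$. To leading order, the transition then occurs by depth $\log(1/V)/\log\chi$, however large the dataset is.

**Intrinsic dimension.** Take $M\asymp N^a$ mutually orthogonal unit spheres of fixed dimension $d_0\ge1$, where $0<a<1$. Sample each symmetrically and evenly, at a spacing below $\chi^{-L/2}$. Then $\kappa\asymp1/M$ and $V_j\asymp\chi^{-d_0j/2}/M$ for $j\le L$, so
$$\Lambda_L/N\asymp M^{-1}\max\big\{\chi^L/N,\ (\chi/2)^L,\ \chi^{(1-d_0/2)L}\big\}.$$
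For curves, the transition occurs at depth $2\log M/\log\chi$. For every $d_0\ge2$ it occurs later, at depth $\log(NM)/\log\chi$, and is caused only by the finite width.

## 5 Conclusion and Future Work

For fully connected ReLU networks at initialization, under Assumption 3.1, flattening and gradient explosion describe different terms of one formula. While $\Lambda_L$ is polynomially smaller than $N$, the sharpness is $(1+o(1))\gamma^2N/(2\pi)$, regardless of depth, weight variance and data. Once $\Lambda_L$ exceeds $N$, it determines the sharpness up to a factor $N^{o(1)}$.

The theorem concerns curvature at initialization, and hence linear stability. It does not say that nonlinear training must diverge above $\eta_*$. Convolutional and residual networks remain open, as do datasets with a dominant principal component and the exact size of the factor $N^{o(1)}$.

## 6 Supplementary Material

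We use the following standard facts. In them, $w$ is a standard Gaussian vector and all dimensions are polynomial in $N$.

**(F1)** An average of $N$ i.i.d. variables of subexponential norm at most $b$ is whp within $bN^{-1/2}\log N$ of its mean. The variable $w^\top Zw-\operatorname{tr}Z$ has subexponential norm at most $C\|Z\|_F$. A $b$-Lipschitz function of $w$ has variance at most $b^2$ and is whp within $b\log N$ of its mean. See Vershynin (2018).

**(F2)** If $X_i$ are i.i.d., positive semidefinite and of norm at most $R$, then whp
$$\Big\|\frac1N\sum_iX_i-\mathbb EX\Big\|\le\log^2N\,\Big(\sqrt{R\|\mathbb EX\|/N}+R/N\Big).$$
This follows from the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1).

**(F3)** For fixed operators $J_j$, whp
$$\Big\|\sum_jw_jJ_j\Big\|^2\le\log^2N\,\Big(\Big\|\sum_jJ_jJ_j^*\Big\|+\Big\|\sum_jJ_j^*J_j\Big\|\Big)$$
(Tropp, 2015, Theorem 4.1.1). Every fixed $L^p$ norm of the left side obeys the same bound up to a constant.

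**(F4)** If $Z$ is a positive semidefinite kernel with unit diagonal, then $\|Z\circ K\|\le\|K\|$. If $|K|\le K'$ entrywise and $K'$ is symmetric, then $\|K\|\le\|K'\|\le\max_x\mathbb E_yK'(x,y)$.

**(F5)** If $Z\succeq0$, then $w^\top Zw\ge\operatorname{tr}Z/\log N$ with probability $1-o(1)$, uniformly in $Z$. To see this, apply Markov's inequality to $\mathbb Ee^{-\zeta w^\top Zw}\le(1+2\zeta\operatorname{tr}Z)^{-1/2}$ with $\zeta=\log N/\operatorname{tr}Z$.

We expose the layers in order. The symbol $\mathbb E_w$ averages over one neuron of the next layer, given earlier layers that satisfy the bounds already proved. There are only polynomially many whp events, so we omit their union bounds.

Put $\Sigma=\mathbb E_xp^l(x)p^l(x)^\top$. Then $\|g\|^2=w^\top\Sigma w$, $\operatorname{tr}\Sigma=1$ and $\|\Sigma\|=\|Q_l\|$. By (F1), $\|g\|^2-1$ and $\alpha^2-2\chi$ have subexponential norm $O(\|Q_l\|^{1/2})$. When $\|Q_l\|\le N^{-c}$, replacing $\alpha^2$ by $2\chi$ in an expectation therefore costs $O(N^{-c})$ times the $L^2$ norm of the remaining factor. The same holds for restricting an expectation to a whp event.

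### 6.1 Forward Recursions: Proof of Proposition 3.2

As in Fan & Wang (2020), we propagate a bound on lengths together with an operator norm bound. Put
$$r(x)=\|p^l(x)\|,\qquad\kappa_l=\|Q_l\|,\qquad\delta_l=\max_x|r(x)^2-1|,\qquad\bar\kappa=\kappa+\delta_0^2+1/N .$$
By Assumption 3.1, $\bar\kappa\lesssim\kappa$. Assume inductively that $\kappa_j+\delta_j^2\le\bar\kappa^{1/2}$ for $j\le l$.

The arc-cosine formula (Cho & Saul, 2009) gives
$$\mathbb E_w\phi(g(x))\phi(g(y))=r(x)r(y)\frac{\sin\vartheta_l+(\pi-\vartheta_l)\cos\vartheta_l}{2\pi}=r(x)r(y)\sum_{n\ge0}a_n\rho_l^n .\tag{3}$$
The coefficients are nonnegative, with $a_0=1/(2\pi)$, $a_1=1/4$, $a_2>0$ and $\sum_{n\ge1}a_n=1/(2\chi)$. We also have
$$\mathbb E_yQ_l(x,y)=0,\qquad \mathbb E_yQ_l(x,y)^2=p^l(x)^\top\Sigma p^l(x)\le\kappa_lr(x)^2.\tag{4}$$

**Lengths.** Let $\Psi_x=(\Pi\phi(g))(x)^2$. Since $r=(1+r^2)/2+O(\delta_l^2)$, we have $\mathbb E_xr=1+O(\delta_l^2)$. Equations (3) and (4) then give
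$$\mathbb E_w\Psi_x=\frac{r(x)^2}2-\frac{r(x)}\pi+\frac1{2\pi}+O(\kappa_l+\delta_l^2)=\frac{r(x)^2}{2\chi}+O(\kappa_l+\delta_l^2).\tag{5}$$

We need the effect of $\alpha^2$ to the same precision. Taylor's theorem gives
$$\alpha^2=2\chi-2\chi(\|g\|^2-1)+O\big((\|g\|^2-1)^2\big).$$
The last term contributes $O(\kappa_l)$ to $\mathbb E_w\alpha^2\Psi_x$. For the middle term, Gaussian integration by parts gives
$$\mathbb E_w(\|g\|^2-1)\Psi_x=\mathbb E_w\langle\Sigma w,\nabla\Psi_x\rangle=2\,\mathbb E_w\big[(\Pi\phi(g))(x)\,(\Pi Dg')(x)\big],$$
where $g'(y)=\langle\Sigma w,p^l(y)\rangle$ has standard deviation at most $2\kappa_l$. This is also $O(\kappa_l)$.

Let $\tilde Q=N^{-1}\sum_i\alpha_i^2(\Pi\phi(g_i))^{\otimes2}$. Whp all $\|g_i\|^2$ lie in $[1/2,2]$, and then $Q_{l+1}=\tilde Q/\operatorname{tr}\tilde Q$. By (F1),
$$\tilde Q(x,x)=r(x)^2+O\big(\kappa_l+\delta_l^2+N^{-1/2}\log N\big).$$
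Averaging over $x$ gives the same bound for $\operatorname{tr}\tilde Q-1$. Hence
$$\delta_{l+1}\le\delta_l+C\big(\kappa_l+\delta_l^2+N^{-1/2}\log N\big).\tag{6}$$

**Operator norm.** For $n\ge1$, the kernel $r(x)r(y)\rho_l^n=Q_l\circ\rho_l^{\circ(n-1)}$ has norm at most $\kappa_l$, by (F4). Since $\|\Pi r\|\le\delta_l$, equation (3) yields
$$\big\|\mathbb E_w(\Pi\phi(g))^{\otimes2}\big\|\le\kappa_l/(2\chi)+\delta_l^2.\tag{7}$$
Apply (F2) to the summands of $\tilde Q$, restricted to the whp event $|\|g_i\|^2-1|\le1/\log N$. There they have bounded norm. Using the arithmetic–geometric mean inequality on the square root in (F2), we obtain
$$\kappa_{l+1}\le(1+C/\log N)\kappa_l+C\delta_l^2+CN^{-1}\log^5N.\tag{8}$$

Since $L\le A\log N$, summing (6) gives $\delta_{l+1}\le C\bar\kappa^{1/2}\log^2N$. Iterating (8) then gives $\kappa_{l+1}\le C\bar\kappa\log^6N$. This closes the induction and, with (4), proves part 1.

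The functions $\|g\|$, $\mathbb E_x\phi(g)$ and $\|\Pi\phi(g)\|$ are $\kappa_l^{1/2}$-Lipschitz in $w$. Part 2 follows from (F1), equation (5) and Gaussian tail bounds.

**Pairs.** Let $\Delta_l=\|p^l(x)-p^l(y)\|^2$. The variable $(\phi(g(x))-\phi(g(y)))^2$ has subexponential norm $O(\Delta_l)$. So (3) and (F1) give
$$\Delta_{l+1}=\chi\Big[\Delta_l-\frac2\pi r(x)r(y)(\sin\vartheta_l-\vartheta_l\cos\vartheta_l)\Big]+O(N^{-c}\Delta_l).\tag{9}$$
The bracket equals $2\mathbb E_w(\phi(g(x))-\phi(g(y)))^2$. It lies in $[\Delta_l/2,\Delta_l]$, the lower bound coming from the odd part of $\phi$. It also equals $\Delta_l(1-O(\Delta_l^{1/2}))$, because $\vartheta_l^2\le C\Delta_l$. In particular $\Delta_l\le2\chi^l\Delta_0$, which proves the first claim of part 3.

Now suppose $n=n(x,y)\le L$. Then $\sum_{l<n}\Delta_l^{1/2}\le C$, so (9) gives $\Delta_n\ge c\chi^n\Delta_0\ge c/\chi$. Since $\Delta_l=2-2\rho_l+O(N^{-c})$, it follows that $\rho_n\le1-c_0$ for a constant $c_0\in(0,1)$. Moreover, (9) becomes
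$$\rho_{l+1}=\Phi(\rho_l)+O(N^{-c}),\qquad\Phi(\rho)=2\chi\sum_{j\ge1}a_j\rho^j .$$

The function $\Phi$ is increasing, with derivative $\chi(1-\vartheta/\pi)$. Its coefficients sum to one, and the first two are positive. By compactness, $|\Phi(\rho)|\le(1-c_1)|\rho|$ on $[-1,1-c_0]$ for some $c_1>0$. The correlations therefore stay in this interval, and
$$|\rho_l|\le(1-c_1)^{l-n}+O(N^{-c})\qquad(l\ge n).$$
Summing proves the second claim. ∎

### 6.2 Norms of the Jacobians

Let $B$ and $F_l$ be the maps (1) and (2) with $\Pi$ and $P_i$ deleted. They describe differentiation with frozen statistics. The map $F_l$ acts separately at each sample, through an $N\times N$ matrix $F_l(x)$. Write $F_{l,j}=F_l\cdots F_{j+1}$ and $M_{l,j}=M_l\cdots M_{j+1}$, with empty products equal to the identity.

**Lemma 6.1.** Whp, for all $k\le l\le L$ and all $x,y$,
$$\|J^l\|^2\lesssim e_l,\qquad\|F_{l,k}(x)\|^2\lesssim\chi^{l-k},\qquad\|J^l(x)-F_{l,k}(x)B(x)\|^2\lesssim e_l ,$$
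and $\|\mathcal T_l(x,y)\|\lesssim b_l(x,y)$.

*Proof.* The exact and frozen derivatives differ by a map of low rank, since
$$Dv-\Pi DPv=\langle1,Dv\rangle\,1+\langle u,v\rangle\,\Pi\phi(u).\tag{10}$$
Let
$$U_j=\{v\in\mathcal H^N:\ v_i\in\operatorname{span}(1,\phi(u^j_i))\text{ for all }i\}.$$
This space has dimension at most $2N$ and is determined by the first $j$ layers. By (10), $M_j-F_j$ has range in $U_j$, and $J^k-B$ has range in $U_k$. By Proposition 3.2, the orthonormal functions $1$ and $\Pi\phi(u_i)/\|\Pi\phi(u_i)\|$ are uniformly $\tilde O(1)$. Therefore
$$\|v(x)\|\lesssim\|v\|\qquad(v\in U_j).\tag{11}$$

We claim that whp
$$\|M_{l,j}|_{U_j}\|^2\lesssim\chi^{l-j},\qquad\|F_{l,j}(x)\|^2\lesssim\chi^{l-j}.\tag{12}$$
We use a net argument, as is customary for products of ReLU Jacobians (Allen-Zhu et al., 2019).

Fix a unit vector $v$ determined by the earlier layers. Then $\|M_lv\|^2\le N^{-1}\sum_iZ_i$, where the variables $Z_i=\alpha_i^2\|D_iP_i\langle w_i,v\rangle\|^2$ are i.i.d. with bounded subexponential norm. Replacing $w$ by $-w$ preserves $\alpha$ and $P$ and replaces $D$ by $I-D$. Hence
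$$\mathbb E_wZ\le\tfrac12\mathbb E_w\alpha^2\|\langle w,v\rangle\|^2\le\chi':=\chi(1+N^{-c}).$$
For $0<\zeta\le c$, the inequality $t\le e^{t-1}$ now gives
$$\mathbb E\big(\|M_lv\|^2/\chi'\big)^{\zeta N}\le e^{CN\zeta^2}.$$

Iterate this conditional bound, inserting at each step the indicator that the preceding layer satisfies Proposition 3.2(1). Take $\zeta=c/\sqrt L$. For a large constant $C'$, Markov's inequality shows that the probability that all these indicators equal one and
$$\|M_{l,j}v\|^2>e^{C'\sqrt L}(\chi')^{l-j}$$
is at most $e^{-5N}$. The unit sphere of $U_j$ has a $1/2$-net of size at most $5^{2N}$, and $e^{C'\sqrt L}=N^{o(1)}$. This proves the first bound in (12). The second follows in the same way, using $Z=\alpha^2D(x)\langle w,v\rangle^2$ and a net in $\mathbb R^N$.

Whp $\|M_j\|,\|F_j\|\le C$, by the norm bound for Gaussian matrices. The maps $J^k$ and $B$ are block diagonal over neurons, so their squared norms are at most $C(\|Q_{k-1}\|+1/N)\lesssim\kappa$. Telescoping in the two possible orders gives
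$$J^l=F_{l,k}B+M_{l,k}(J^k-B)+\sum_{j=k+1}^lM_{l,j}(M_j-F_j)F_{j-1,k}B,$$
$$J^l=F_{l,k}B+F_{l,k}(J^k-B)+\sum_{j=k+1}^lF_{l,j}(M_j-F_j)J^{j-1}.$$

By (12), each of the $O(\log N)$ terms in the first identity has norm $\tilde O(e_l^{1/2})$. This bounds $\|J^l\|$. Now evaluate the second identity at $x$. The bound just proved, together with (11) and (12), gives the estimate for $J^l(x)-F_{l,k}(x)B(x)$.

Finally, $B(x)B(y)^\top$ is diagonal, with entries
$$D_i(x)D_i(y)\Big[\frac{\alpha_i^2N_{k-1}}{\sigma_w^2N}Q_{k-1}(x,y)+\tilde O(1/N)\Big].\tag{13}$$
In particular $\|B(x)\|\le C$. Expanding $J^l(x)J^l(y)^\top$ gives the last claim. ∎

### 6.3 Gradient Recursions: Proof of Proposition 3.3

Condition on the first $l$ layers and drop the index $l$. Put $G(w)=\sum_jw_jJ_j$ and $Y=\Pi DPG$. Then
$$T_{l+1}=\frac1N\sum_i\alpha_i^2Y_iY_i^*,\qquad(GG^*)(x,y)=w^\top\mathcal T(x,y)w .$$
Since $\sum_jJ_j^*J_j=J^*J$, fact (F3) and Lemma 6.1 give, whp and in every fixed $L^p$ norm,
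$$\|G\|^2\lesssim t+e.\tag{14}$$

**The recursion in (a).** Let $s=2D-I$ be multiplication by the sign of $g$, and define $S=\mathbb E_w[sGG^*s]\succeq0$. Terms odd in $w$ have mean zero, so
$$\mathbb E_w[DGG^*D]=(T+S)/4 .$$
For a centered unit vector $v\in\mathcal H$,
$$Y^*v=G^*Dv-\langle\phi(u),v\rangle\,G^*u .$$
By (7), $\mathbb E_w\langle\phi(g),v\rangle^2\lesssim\kappa$. Restrict to the whp event on which (14) holds and $\|g\|\ge1/2$. On it, the last term above has second moment $\tilde O(\kappa(t+e))$.

The restricted mean of $\alpha^2YY^*$ and the operator $\frac\chi2(T+\Pi S\Pi)$ both annihilate constants. By the preceding estimates, they differ by at most $N^{-c}(t+e)$ in norm. By (F2), the empirical average differs from the restricted mean by $\tilde O(N^{-1/2}(t+e))$. This proves the recursion.

**The norm of $S$.** Let $\hat p_x=p(x)/\|p(x)\|$. Integration in polar coordinates gives the following identity (see also Hand & Voroninski, 2018):
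$$\frac\pi2\,\mathbb E_w[s(x)s(y)ww^\top]=\arcsin(\rho)\,I+\frac{\hat p_x\hat p_y^\top+\hat p_y\hat p_x^\top-\rho(\hat p_x\hat p_x^\top+\hat p_y\hat p_y^\top)}{\sin\vartheta}.\tag{15}$$
The fraction has rank at most two and norm $\sin\vartheta$, and it is read as zero when $\sin\vartheta=0$. It differs from $\hat p_x\hat p_y^\top+\hat p_y\hat p_x^\top$ by a matrix of trace norm $O(|\rho|)$. For $|\rho|\le1/2$ this follows from the formula, and otherwise both matrices are bounded. Thus
$$\frac\pi2S(x,y)=\arcsin(\rho)\,T(x,y)+\Gamma_1(x,y)+\Gamma_2(x,y)+\tilde O\big(|\rho|\,b(x,y)\big),$$
where
$$\Gamma_1(x,y)=\hat p_x^\top\mathcal T(x,y)\hat p_y,\qquad\Gamma_2(x,y)=\hat p_y^\top\mathcal T(x,y)\hat p_x .$$

Since $S\succeq0$, it suffices to bound each of the four quadratic forms from above.

- The first term has norm at most $C\||\rho|\circ|T|\|$, by (F4).
- The last term has norm $\tilde O(e)$, by (F4). Indeed, Cauchy–Schwarz and Proposition 3.2 give
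$$\max_x\mathbb E_y|\rho_l(x,y)|\,b_j(x,y)\lesssim e_j\qquad(k\le j\le L).\tag{16}$$
- We have $\Gamma_1=RR^*$, where $(R\dot\theta)(x)=\langle\hat p_x,J(x)\dot\theta\rangle$. So $\|\Gamma_1\|\le\|J\|^2\lesssim e$.
- For $\Gamma_2$, let $J_{\cdot a}(x)\in\mathbb R^N$ be column $a$ of $J(x)$. Given $v\in\mathcal H$, put $Z_a=\mathbb E_x\,v(x)J_{\cdot a}(x)\hat p_x^\top$. Then
$$\langle v,\Gamma_2v\rangle=\sum_a\operatorname{tr}(Z_a^2)\le\sum_a\operatorname{tr}(Z_aZ_a^\top)=\langle v,(\rho\circ T)v\rangle .$$

Together these prove (a).

**The main term in (b).** Fix $x,y$ and write $\mathcal T=\mathcal T(x,y)$. With $D_iG_i$ in place of $Y_i$, the entry $T_{l+1}(x,y)$ would be
$$T(x,y)\cdot\frac1N\sum_i\alpha_i^2D_i(x)D_i(y)+\frac1N\sum_i\alpha_i^2D_i(x)D_i(y)\,(w_i^\top\mathcal Tw_i-\operatorname{tr}\mathcal T).$$
The first average is $\chi(1-\vartheta/\pi)+O(N^{-c})$. By (F1), the second differs from its mean by $\tilde O(N^{-1/2}\|\mathcal T\|_F)=\tilde O(\|\mathcal T\|)$.

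To bound that mean, let $\mathcal T^\perp$ be the compression of $\mathcal T$ to the orthogonal complement of $p(x)$ and $p(y)$. The difference $\mathcal T-\mathcal T^\perp$ has rank at most four, so it contributes $O(\|\mathcal T\|)$. For $\mathcal T^\perp$, integrate by parts twice in the orthogonal complement, along which $D(x)D(y)$ is constant. Its contribution is
$$\mathbb E_w\,D(x)D(y)\Big[2\psi'(\|g\|^2)\operatorname{tr}(\Sigma\mathcal T^\perp)+4\psi''(\|g\|^2)\,(\Sigma w)^\top\mathcal T^\perp\Sigma w\Big].$$
This is $O(\|\mathcal T\|)$, because $\operatorname{tr}\Sigma=1$. Lemma 6.1 gives $\|\mathcal T\|\lesssim b(x,y)$.

**The correction $\Xi$.** Let $Z=DG-Y$, so that $\|Z\|\le2\|G\|$. By (10), its range lies in the span of two orthonormal functions $o_1,o_2$ that are uniformly $\tilde O(1)$. The operator $YY^*-DGG^*D=-ZY^*-DGZ^*$ has kernel
$$-\sum_{a=1}^2\Big[o_a(x)\,(YZ^*o_a)(y)+(DGZ^*o_a)(x)\,o_a(y)\Big].$$

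The four functions $YZ^*o_a$ and $DGZ^*o_a$ have norm at most $2\|G\|^2\lesssim t+e$. Their values are bounded by $\tilde O\big(\|G\|(\|G\|+\max_x\|G(x)\|)\big)$. Whp $\|w\|^2\le2N$, so Lemma 6.1 gives $\|G\|^2\lesssim N\chi^{l-k}\kappa$ and $\|G(x)\|^2\lesssim N\chi^{l-k}$. The values are therefore $\tilde O(N\chi^{l-k}\kappa^{1/2})$.

To obtain $\xi_l$, sum the absolute values of these four functions, average over the neurons, and multiply by a suitable factor $N^{o(1)}$. ∎

### 6.4 Derivation of Theorem 3.4: Upper Bound

**Lemma 6.2.** Whp, $t_l\lesssim N\kappa+\Lambda_l$ for all $1\le k\le l\le L$.

*Proof.* Fix $x,y$ and let $n=n(x,y)$. We have $1-\vartheta_i/\pi\le(1+|\rho_i|)/2$. So by Proposition 3.2(3), whenever $\max(k,n)\le j\le l$, the multipliers in Proposition 3.3(b) from layer $j$ to layer $l$ have product at most $C(\chi/2)^{l-j}$ in absolute value.

Lemma 6.1 gives $|T_j(x,y)|\lesssim Nb_j(x,y)$ at every layer. If $n>l$, use this bound at $j=l$. Otherwise use it at $j=\max(k,n)$ and iterate (b) from there. In all cases,
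$$|T_l(x,y)|\lesssim N(\chi/2)^{l-k}b_k(x,y)+N\chi^l2^{\min(n,l)-l}\mathbf 1\{n\ge1\}+b_l(x,y)+\sum_{j=k}^{l-1}(\chi/2)^{l-j}\big(\xi_j(x)+\xi_j(y)\big).$$

Multiply by $|\rho_l(x,y)|$ and take operator norms.

- The first and third terms are bounded using (F4) and (16).
- The row averages of the second term are at most $N\chi^l\sum_{j=1}^l2^{j-l}V_j\le l\Lambda_l$.
- The kernel $|\rho_l(x,y)|\xi_j(x)$ has Hilbert–Schmidt norm $\tilde O(\kappa^{1/2}\|\xi_j\|)$, and so does its transpose.

Since $e_j\le\Lambda_l$ for $j\le l$, we obtain
$$\big\||\rho_l|\circ|T_l|\big\|\lesssim N\kappa(\chi/2)^{l-k}+\Lambda_l+\kappa^{1/2}\sum_{j=k}^{l-1}(\chi/2)^{l-j}t_j .$$

Put $y_l=\max_{k\le j\le l}(2/\chi)^{j-k}t_j$. Insert the last bound into Proposition 3.3(a), and use $N^{o(1)}\kappa^{1/2}\le N^{-c}$. This gives
$$y_{l+1}\le(1+N^{-c})\,y_l+N^{o(1)}\big(N\kappa+(2/\chi)^{l-k}\Lambda_l\big).$$
The factor $N^{o(1)}$ multiplies only the source term, so it does not compound across layers. The source is nondecreasing in $l$, because
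$$(2/\chi)^l\Lambda_l=2^l\kappa+N\max_{1\le j\le l}2^jV_j .$$
Finally, $y_k\le N\|J^k\|^2\lesssim N\kappa$. Summing over at most $A\log N$ layers proves the lemma. ∎

Let $\mathcal J$ be the Jacobian of $\theta\mapsto f_\theta\in\mathcal H$, and let $\mathcal J_k$ be its restriction to layer $k$. Then $I_\theta=\mathcal J^*\mathcal J$, so
$$\max_k\|\mathcal J_k\|^2\le\lambda_{\max}(I_\theta)\le\sum_{k=1}^{L+1}\|\mathcal J_k\|^2.\tag{17}$$

The output layer acts by $(\dot W,\dot b)\mapsto\dot Wh^L+\dot b$. By Proposition 3.2, its constant part has squared norm
$$1+\|\mathbb E_xh^L\|^2=(1+o(1))\gamma^2N/(2\pi).$$
Its centered part has squared norm at most $CN\|Q_L\|\lesssim N\kappa$. Hence
$$\|\mathcal J_{L+1}\|^2=(1+o(1))\frac{\gamma^2N}{2\pi}.\tag{18}$$

Write $W^{L+1}=\sigma_wN^{-1/2}\omega^\top$, where $\omega$ is standard Gaussian and independent of the hidden layers. For $k<L$, the map $\mathcal J_k$ is a bounded scalar multiple of
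$$N^{-1/2}\sum_i\omega_i\alpha_iD_iP_iG(w_i).$$
The sum runs over the neurons of layer $L$, and $G$ is built from $J^{L-1}$. Apply (F3) in $\omega$, followed by (14) and Lemma 6.2. Since $\Lambda_{L-1}\le2\Lambda_L$, this gives
$$\|\mathcal J_k\|^2\lesssim\max_i\|G(w_i)\|^2\lesssim N\kappa+\Lambda_L .$$
For $k=L$, the parameters of neuron $i$ contribute a block of squared norm $\tilde O(\omega_i^2\kappa)$. So $\|\mathcal J_L\|^2\lesssim N\kappa$.

The upper bound follows from (17) and (18), because $N^{o(1)}N\kappa=o(N)$. The same estimates give $\|\Pi\mathcal J\|^2\lesssim N\kappa+\Lambda_L$. Since $\mathcal J-\Pi\mathcal J$ has rank at most one, this bounds the second eigenvalue. ∎

### 6.5 Derivation of Theorem 3.4: Lower Bound

If $L=1$, then $\Lambda_L\le CN$ and (18) suffices. Assume $L\ge2$ and take $k=2$. We treat the two terms of $\Lambda_L$ separately.

**Lemma 6.3.** There is an $N$-dimensional subspace $\mathcal E'\subset\mathcal E_2$, determined by the first layer, such that whp $\|J^L|_{\mathcal E'}\|_F^2\ge cN\chi^L\kappa$.

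*Proof.* **The subspace.** Let $v_0$ be a top unit eigenfunction of $Q_0$, which is centered. In the first layer, $\langle v_0,g\rangle\sim\mathcal N(0,\kappa)$ is odd in $w$, while $\langle v_0,|g|\rangle$ is even. Since $\phi(g)=(g+|g|)/2$, it follows that $\langle v_0,\phi(g)\rangle^2\ge\kappa/4$ with probability at least $c$. Whp this occurs for a constant fraction of the neurons, so $\|Q_1\|\ge c\kappa$.

Let $q$ be a top unit eigenvector of $\mathbb E_xp^1(x)p^1(x)^\top$, and put $v=\langle q,p^1\rangle$. Then $v$ is centered and $c\kappa\le\|v\|^2\lesssim\kappa$. Define
$$\mathcal E'=\{(\dot W,\dot\gamma,\dot\beta)=(zq^\top,0,0):z\in\mathbb R^N\}.$$
For the rest of this proof, $J$, $G$, $Y$ and $T$ are formed from the restrictions to $\mathcal E'$. Put $\tau_l=\|J^l\|_F^2=\mathbb E_xT_l(x,x)$. On $\mathcal E'$ we have $\|B(x)\|\le C|v(x)|$, so Lemma 6.1 gives
$$\mathbb E_x\|J^l(x)\|^2\lesssim\chi^l\kappa.\tag{19}$$

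**The initial value.** By (1), $\tau_2=\sigma_w^{-2}\sum_i\alpha_i^2\|\Pi D_iP_iv\|^2$. Each summand is at most $C\|v\|^2$, and $\mathbb E_w\|Dv\|^2=\|v\|^2/2$. The two corrections in (10) are small:
$$\mathbb E_w\langle u,v\rangle^2\lesssim\kappa\|v\|^2,\qquad\mathbb E_w\langle1,Dv\rangle^2=\frac1{2\pi}\langle v,\arcsin(\rho_1)v\rangle\lesssim\kappa^{1/2}\|v\|^2 .$$
The second bound uses (F4). By (F1), whp $\tau_2\ge cN\kappa$.

**The induction.** Suppose $\tau_l\ge\frac12\chi^{l-2}\tau_2$. Since $G^*1=0$, identity (10) gives
$$\|DG-Y\|_F\le\tfrac12\|G^*\operatorname{sign}(g)\|+\|G^*u\| .$$
By (15) and Wick's formula, respectively, both $\mathbb E_w\|G^*\operatorname{sign}(g)\|^2$ and $\mathbb E_w\|G^*g\|^2$ are at most
$$C\,\mathbb E_{x,y}\Big[|\rho_l(x,y)||T_l(x,y)|+\|J^l(x)\|\|J^l(y)\|\Big]\lesssim\kappa^{1/2}\tau_l+\chi^l\kappa .$$
Here we used (19) and $2|T_l(x,y)|\le T_l(x,x)+T_l(y,y)$. By the inductive hypothesis, this bound is at most $N^{-c}\tau_l$. Whp $\|G^*u\|\le2\|G^*g\|$, and by symmetry $\mathbb E_w\|DG\|_F^2=\tau_l/2$. Hence
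$$\mathbb E_w\,\alpha^2\|Y\|_F^2=\chi\tau_l\,(1+O(N^{-c})).$$

The variable $\alpha^2\|Y\|_F^2\le C\|G\|_F^2$ has subexponential norm $O(\tau_l)$. So (F1) gives $\tau_{l+1}=\chi\tau_l(1+O(N^{-c}))$. The product of these error factors over all layers is $1+o(1)$, which closes the induction. ∎

**Lemma 6.4.** There is a constant $j_0$ such that whp, for $k=2$ and all $j_0\le j\le L$,
$$t_L\ge cN\chi^L2^{j-L}V_j-\chi^L\kappa .$$

*Proof.* Let $\mathcal B$ be a ball of samples attaining $V_j$. For $x,y\in\mathcal B$, Proposition 3.2(3) gives $\vartheta_l\le C\chi^{(l-j)/2}$. Put $j'=j-j_0+2$, and choose $j_0\ge2$ so large that $\vartheta_l\le1$ for $l\le j'$. These angles also have bounded sum.

By Lemma 6.1 and (13),
$$T_2(x,y)=\operatorname{tr}B(x)B(y)^\top+\tilde O(N\kappa^{1/2})\ge cN .$$
Indeed, $Q_1(x,y)\ge c$, and a constant fraction of the neurons is active on both samples.

Now iterate Proposition 3.3(b) up to layer $j'$. The multipliers are positive and at most $\chi+O(N^{-c})$, and their product is at least $c\chi^{j'}$. The additive error at layer $l$ is at most $N^{1-c}\chi^l$, by the pointwise bound on $\xi_l$. Thus $T_{j'}(x,y)\ge cN\chi^j$ on $\mathcal B\times\mathcal B$. Testing against the indicator of $\mathcal B$ gives
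$$t_{j'}\ge cN\chi^jV_j .$$

Since $S_l\succeq0$, Proposition 3.3(a) implies
$$t_{l+1}\ge(\chi/2-N^{-c})\,t_l-N^{-c}e_l .$$
Iterating from $j'$ to $L$ proves the lemma. ∎

Finally, $\Pi\mathcal J_2$ equals $G(\omega)=\sum_j\omega_jJ^L_j$ times a scalar bounded away from zero. Let $v$ be a top unit eigenfunction of $T_L$. Since $\dim\mathcal E'=N$,
$$\|G(\omega)\|^2\ge\max\Big\{N^{-1}\|G(\omega)|_{\mathcal E'}\|_F^2,\ \|G(\omega)^*v\|^2\Big\}.$$
Given the hidden layers, both expressions are positive semidefinite quadratic forms in $\omega$. The first has trace at least $c\chi^L\kappa$ by Lemma 6.3, and the second has trace $t_L$. By (F5), Lemma 6.4 and (17), with probability tending to one,
$$\lambda_{\max}(I_\theta)\ge\frac c{\log N}\,\chi^L\Big(\kappa+N\max_{j_0\le j\le L}2^{j-L}V_j\Big),$$
where an empty maximum is zero.

Each term with $j<j_0$ contributes at most $2^{j_0}N$ to $\Lambda_L$, so it is covered by (18). Hence $\lambda_{\max}(I_\theta)\ge c\Lambda_L/\log N$. Average this inequality with $\lambda_{\max}(I_\theta)\ge(1-o(1))\gamma^2N/(2\pi)$, using weights $1/\log N$ and $1-1/\log N$. This gives the lower bound in Theorem 3.4. ∎
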